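# Curvature and Dimension Reduction in Jump Detection

Claude

*Autonomous unpublished manuscript*

We study how many observations are needed to locate the jumps of a regression surface in $d$ standard normal covariates. The surface is Lipschitz inside and outside an unknown region, and the jump is bounded away from zero and infinity. The boundary of the region lies on a fixed number of hypersurfaces, with bounds on their area, their reach, and the $\ell_p$ norm of their principal curvatures. No low-dimensional structure is assumed. We prove that such structure is always present when $p<2$: up to probability $\varepsilon$, the region is determined by $\exp(\varepsilon^{-1+o(1)})$ linear combinations of the covariates, however large $d$ is. The exponent is sharp, and no bound free of $d$ exists when $p\ge2$. For fixed small $\varepsilon$ and large $d$, the minimax sample size for misclassification probability $\varepsilon$ is $d\exp(\varepsilon^{-1+o(1)})$ if $p<2$, $d^{\varepsilon^{-1+o(1)}}$ if $p=2$, and $d^{\Theta(\varepsilon^{-2})}$ if $p>2$. The estimator that attains these sizes is not a fast one. The main tool is a dimension-free eigenvalue bound for local least squares slopes, proved by means of matrix entropy.

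**Key Words:** Curse of dimensionality; Jump location surfaces; Least squares slopes; Minimax sample size; Principal curvatures; Von Neumann entropy.

## 1. INTRODUCTION

An image has two coordinates, but many responses that change abruptly depend on far more. A treatment may act only on a subgroup of patients described by many measurements. The output of a simulator may switch regime across an unknown boundary in its input space. In such problems the jumps of the regression surface lie on a *jump location surface* (JLS) in $\mathbb R^d$. This article determines when a bound on the curvature of the JLS makes it possible to find it from a sample of size proportional to $d$.

For $d=2$, Qiu and Yandell (1997) detected jumps by comparing the slopes of least squares (LS) planes in neighboring windows. They stressed that the jump curves need only have bounded curvature. They ended by doubting that the method would be practical for large $d$, and by asking how dimension reduction could be brought into jump regression. For fixed $d$, boundary estimation was studied by Korostelev and Tsybakov (1993) and Müller and Song (1994), and more recently by Gunsilius and Van Dijcke (2023) and Henneuse (2024). The classical rate for twice differentiable boundaries, $n^{-2/(d+1)}$, says nothing until the sample size $n$ is exponential in $d$.

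Work on large $d$ usually assumes a low-dimensional structure. Mukherjee, Banerjee, and Ritov (2021) took the JLS to be a hyperplane. Li (1991), Hristache, Juditsky, Polzehl, and Spokoiny (2001), and Damian, Lee, and Bruna (2025) supposed that the response depends on a few linear indices. Constantine, Dow, and Wang (2014) bounded the error of an index approximation by the small eigenvalues of the average outer product of gradients, and Wycoff (2023) examined that method for discontinuous functions. Such a bound is useful only if the eigenvalues decay.

Without index structure, Klivans, O'Donnell, and Servedio (2008) showed that sets of bounded Gaussian surface area can be learned to error $\varepsilon$ from $d^{O(1/\varepsilon^2)}$ examples. Bizeul and Klartag (2025) gave related upper and lower bounds for Lipschitz regression. There are also theorems that derive low-dimensional structure from other hypotheses. These include Barron (1993) for mixtures of ridge functions, Friedgut (1998) for Boolean functions, and, closest to our work, De, Nadimpalli, O'Donnell, and Servedio (2024) for norms and suprema of Gaussian processes.

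In this article the structure is derived from curvature, with no convexity or ridge representation. A curve has one curvature at each point, whereas a hypersurface has $d-1$, so the condition of Qiu and Yandell has one extension for each $\ell_p$ norm. Under a normal design and the conditions of Section 2, we show that the value $p=2$ is critical. For $p<2$, the region enclosed by the JLS is close to a cylinder whose base has dimension free of $d$. As $d\to\infty$, it can be estimated consistently if and only if $n/d\to\infty$. For $p\ge2$ there is no such reduction, and the condition becomes $\log n/\log d\to\infty$. In both cases the continuous part of the regression surface may depend on all the covariates.

Section 2 gives the model, the procedure, and the theorems. Section 3 constructs the surfaces that show sharpness. Section 4 discusses limitations. The proofs are in the Appendix.

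## 2. DIMENSION REDUCTION AND JUMP DETECTION

The data are

$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n. \tag{2.1}$$

The $X_i$ are iid with the standard normal law $\gamma$ on $\mathbb R^d$, $d\ge2$. The errors are iid and independent of the $X_i$, with mean zero and variance at most $\sigma^2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm of the singular values of a matrix. For any array, $\|\cdot\|_2$ is the root sum of squares.

Fix $1\le p\le\infty$, positive constants $K$ and $\rho$, and $A\ge2$. An open set is a *basic region* if its boundary $S$ is a $C^2$ hypersurface with the following properties.

1. At every point of $S$, the vector of principal curvatures has $\ell_p$ norm at most $K$.
2. Every point of $S$ is touched by an open ball of radius $\rho$ inside the region and by another outside it. (The reach is at least $\rho$.)
3. $\gamma\{x:\operatorname{dist}(x,S)\le y\}\le Ay$ for all $y>0$.

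Let $\mathcal G_p$ consist of the nonempty sets $G$ with $\gamma(G)\le3/4$ that are formed from at most $J$ basic regions by unions, intersections, and complements. The JLS is $\partial G$. It may have crossings and acute angles, which are the singular points of Qiu and Yandell (1997). We assume that

$$f=g_11_G+g_0(1-1_G),\qquad a\le g_1-g_0\le B\ \text{ on }\partial G,\qquad Ef(X)^2\le B^2, \tag{2.2}$$

where $G\in\mathcal G_p$, $0<a\le B$, and $g_0,g_1$ are $L$-Lipschitz on $\mathbb R^d$. The distance between two regions is $\gamma(G\triangle G')$. Positive constants $c,C,\varepsilon_0$ may depend on $p,K,\rho,A,J,L,a,B,\sigma$, but never on $d$, $n$, or $\varepsilon$.

In place of a square window we use a normal one. For $t>0$ and $\xi\sim\gamma$, put

$$T_th(x)=Eh\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big).$$

By integration by parts, the LS plane fitted to a function $u$ in this window has slope $T_t\nabla u(x)$. Taking $v=\nabla u$ in the next theorem shows that these slopes lie, in mean square, near a single subspace of bounded dimension.

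**Theorem 1.** *Let $1\le p<2$ and $K_1\ge1$. Let $v:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $|v|\le1$ and $\|\nabla v\|_p\le K_1$ almost everywhere. For $t,\delta\in(0,1/2]$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E\{T_tv(X)\,T_tv(X)^T\}$. There is a constant $C_p$, depending only on $p$, such that*

$$\sum_{j>r}\lambda_j\le\delta\qquad\text{whenever}\qquad \log r\ge\frac{C_p}{t}\log^2\frac{K_1}{t\delta}.$$

We apply this to the signed distance from a basic region. A *cylinder of order $r$* is a set whose indicator is a function of at most $r$ linear forms. Let $r_p(\varepsilon)$ be the least $r$ such that, in every dimension, every $G\in\mathcal G_p$ is within $\varepsilon$ of a cylinder of order $r$.

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$. If $1\le p<2$, then*

$$\exp(c/\varepsilon)\le r_p(\varepsilon)\le\exp\{C\varepsilon^{-1}\log^3(1/\varepsilon)\}.$$

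*If $2\le p\le\infty$, then $r_p(\varepsilon)=\infty$.*

**Remark 1.** *For every finite $p$, Condition 1 allows only a few large curvatures at a point, but their directions may change from point to point. Theorem 2 produces one subspace for the whole surface. The sphere of radius $\sqrt d$ shows what goes wrong at $p=2$. Its curvature vector has $\ell_2$ norm below 1, yet it involves all directions equally.*

The functions $g_0$ and $g_1$ have no low-dimensional structure, so we do not try to estimate them. As in Qiu and Yandell (1997), the continuous variation is removed by local differencing.

### 2.1 THE DETECTION PROCEDURE

Given $\varepsilon$, put $t=a^2/\{3072L^2\log(1/\varepsilon)\}$. The constants $c_1,c_2$ are those of Lemma 2 in the Appendix.

1. Choose a smallest family of sets $C_1,\dots,C_M$ such that each $G\in\mathcal G_p$ is within $c_1\varepsilon$ of one of them.
2. For each pair $(i,j)$, form the contrast $\psi_{ij}=(I-T_t)(1_{C_i}-1_{C_j})$.
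3. Split the sample into $\lceil8\log(M^2/\varepsilon)\rceil$ equal blocks. Let $m_{ij}$ be the median of the block averages of $Y\psi_{ij}(X)$.
4. Choose a function $\hat f$ of the form (2.2) with $|\int\hat f\psi_{ij}\,d\gamma-m_{ij}|\le c_2\varepsilon/3$ for all $i,j$, and report its region $\hat G$. If there is none, report any region.

Let $n_p(\varepsilon,d)$ be the least $n$ for which some estimator has $E\gamma(\hat G\triangle G)\le\varepsilon$ throughout the model (2.1)–(2.2).

**Theorem 3.** *For each $\varepsilon\le\varepsilon_0$ and all sufficiently large $d$,*

$$
\begin{aligned}
d\exp(c/\varepsilon)&\le n_p(\varepsilon,d)\le d\exp\{C\varepsilon^{-1}\log^3(1/\varepsilon)\}, &&1\le p<2,\\
d^{c/\varepsilon}&\le n_p(\varepsilon,d)\le d^{C\varepsilon^{-1}\log^2(1/\varepsilon)}, &&p=2,\\
d^{c/\varepsilon^2}&\le n_p(\varepsilon,d)\le d^{C/\varepsilon^2}, &&2<p\le\infty.
\end{aligned}
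$$

*The procedure, run with $\varepsilon/2$, attains the upper bounds. The lower bounds hold even when $f=a1_G$, the errors are $N(0,\sigma^2)$, and the JLS is a single graph.*

**Remark 2.** *The two consistency criteria of Section 1 follow at once. The upper bound for $p>2$ uses only Condition 3 of the three. In that range, therefore, a curvature bound does not improve the order of the exponent.*

## 3. EXAMPLES

Write $x=(x',x_d)$ and $K_0=\min(K,1/\rho)$. Suppose that $\varphi$ is $C^2$ on $\mathbb R^{d-1}$ and

$$|\nabla\varphi|\le1,\qquad\|\nabla^2\varphi\|_p\le K_0,\qquad E|\varphi(X')|\le1/3. \tag{3.1}$$

Then $\{x_d<\varphi(x')\}$ belongs to $\mathcal G_p$. The principal curvatures are, up to sign, the eigenvalues of $Q\nabla^2\varphi\,Q$ for a symmetric contraction $Q$, which gives Condition 1. The lower half of a sphere of radius $\rho$ is a graph with Hessian at least $I/\rho$, which gives Condition 2. Condition 3 holds because $|x_d-\varphi(x')|\le\sqrt2\operatorname{dist}(x,S)$. The last bound in (3.1) keeps the measure below $3/4$.

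Both examples have the form $\varphi=\eta U$, where $\eta$ is small and $EU^2\le1$.

### 3.1 A SURFACE WITH MANY FACETS

Let $w_1,\dots,w_N$ be unit vectors and $z_i=w_i^Tx'$. Define $y$ by $P(|Z|>y)=1/N$, with $Z$ standard normal, so that $y^2\le2\log N$. Put

$$U(x')=\frac{\sum_i\sinh(2yz_i)}{\sum_i\cosh(2yz_i)}. \tag{3.2}$$

Let $\pi$ be the distribution on the $2N$ pairs $(\zeta,w)=\pm(1,w_i)$ with weights proportional to $\exp(2yw^Tx')$, and let $\bar w=E_\pi w$. Then $U=E_\pi\zeta$, and

$$\nabla U=2yE_\pi\{(\zeta-U)(w-\bar w)\},\qquad \nabla^2U=4y^2E_\pi\{(\zeta-U)(w-\bar w)(w-\bar w)^T\}.$$

Hence $|U|\le1$, $|\nabla U|\le2y$, and $\|\nabla^2U\|_1\le8y^2\le16\log N$. For small $\eta$, (3.1) holds for every $p$ with $N=\lfloor\exp\{K_0/(16\eta)\}\rfloor$.

### 3.2 A SURFACE THAT BENDS IN MANY DIRECTIONS

Take $k$ disjoint groups of $m$ coordinates and an array of signs $\theta$. Put

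$$P_1=m^{-k/2}\sum_{i_1,\dots,i_k}\theta_{i_1\cdots i_k}\,x_{1,i_1}\cdots x_{k,i_k}.$$

The derivatives of $P_1$ are unbounded, so we normalize by all of them at once. Let $\Xi$ be the vector that lists the arrays $(2k)^{-j/2}\nabla^jP_1$, $0\le j\le k$, and put $U_1=P_1/(1+|\Xi|^2)^{1/2}$. At every point,

$$\|\nabla\Xi\|_2^2\le2k|\Xi|^2,\qquad\|\nabla^2\Xi\|_2\le2k|\Xi|.$$

The function $z\mapsto z_0/(1+|z|^2)^{1/2}$ has gradient at most $2(1+|z|^2)^{-1/2}$ in length, and Hessian at most $6(1+|z|^2)^{-1}$ in operator norm. By the chain rule,

$$|U_1|\le1,\qquad|\nabla U_1|\le3\sqrt k,\qquad\|\nabla^2U_1\|_2\le16k.$$

Also $EU_1=0$, since $U_1$ is odd in the first group of coordinates.

Now form $b$ such pairs $(P_j,U_j)$, each with its own coordinates and signs, where $m=\lfloor(d-1)/(bk)\rfloor$. Put

$$U=b^{-1/2}(U_1+\cdots+U_b). \tag{3.3}$$

Then $EU^2\le1$ and $|\nabla U|\le3\sqrt k$. The Hessian is block diagonal, so $\|\nabla^2U\|_p\le16k\,b^{1/p-1/2}$ for $p\ge2$. For small $\eta$, (3.1) therefore holds in two cases:

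- $p=2$, with $b=1$ and $k=\lfloor K_0/(16\eta)\rfloor$;
- $p>2$, with $k=\lfloor1/(9\eta^2)\rfloor$ and $b$ large, depending on $\eta$ but not on $d$.

## 4. SOME CONCLUDING REMARKS

We have shown that, in the model of Section 2, dimension reduction is a consequence of bounded curvature exactly when curvature is measured in an $\ell_p$ norm with $p<2$. The same threshold decides whether a sample of size proportional to $d$ is enough.

The results have several limits. The procedure uses the constants of the model and searches a very large family of sets, so it settles the sample size and leaves the computational cost open. For $p\le2$, logarithmic factors separate the upper and lower exponents. The lower bounds show that high accuracy is expensive even for $p<2$. Our loss is a probability, not the Hausdorff distance, and it ignores parts of the JLS where the design has little mass.

Remark 3 in the Appendix extends the dimension reduction to strongly log-concave designs, with a larger bound. We have not proved it for the uniform design on a cube. Nor have we treated jumps that change sign from one part of the JLS to another.

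## A. APPENDIX

We use the Poincaré, concentration, and hypercontractive inequalities for the normal law, and concentration on the sphere; see Bakry, Gentil, and Ledoux (2014). If $h=\sum_jh_j$ is the Hermite expansion by degree of a scalar or vector function, then

$$T_th=\sum e^{-tj}h_j,\qquad E\|\nabla h\|_2^2=\sum jE|h_j|^2,\qquad E\|\nabla^2h\|_2^2=\sum j(j-1)E|h_j|^2. \tag{A.1}$$

### A.1 PROOF OF THEOREM 1

For a positive semidefinite matrix $\Lambda$ of trace 1, let $H(\Lambda)=-\operatorname{tr}\Lambda\log\Lambda$. The relative entropy $\mathcal D(\Lambda,\Gamma)=\operatorname{tr}\Lambda(\log\Lambda-\log\Gamma)$ of two such matrices is nonnegative and jointly convex (Lindblad 1974). Nonnegativity says that

$$H(\Lambda)\le-\operatorname{tr}\Lambda\log\Gamma. \tag{A.2}$$

Let $\omega$ be a unit vector depending on independent variables $\xi_1,\dots,\xi_N$, and let $E_i$ average over $\xi_i$ alone. Then

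$$H(E\omega\omega^T)\le\sum_{i=1}^NE\,H(E_i\omega\omega^T). \tag{A.3}$$

This is a case of the subadditivity of matrix entropy (Chen and Tropp 2014). To see it, put $\Lambda_i=E(\omega\omega^T\mid\xi_1,\dots,\xi_i)$. The left side equals $\sum_iE\mathcal D(\Lambda_i,\Lambda_{i-1})$. The pair $(\Lambda_i,\Lambda_{i-1})$ is the average of $(\omega\omega^T,E_i\omega\omega^T)$ over $\xi_{i+1},\dots,\xi_N$, so joint convexity gives (A.3).

We will bound one block of eigenvalues at a time. A heavy block forces the left side of (A.3) to be large, while the bound on $\nabla v$ keeps the right side small.

*Step 1: one block.* Fix an integer $R\ge2$. Let $w(x)$ be the vector of coordinates of $\frac12T_tv(x)$ along the eigenvectors with indices $R<j\le R^2$. Put

$$\mu=E|w|^2=\tfrac14\sum_{R<j\le R^2}\lambda_j .$$

Then $|w|\le1/2$, and $\|\nabla w\|_p\le K_1$ because $\nabla T_tv=e^{-t}T_t\nabla v$. Since $\sum\lambda_j\le1$, every eigenvalue of $Eww^T$ is at most $1/R$. Suppose that $\mu\ge2/R$.

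Let $k=t^{-1}\log(e/\mu)$. For $j>k$ and $i=1,2$ we have $j^ie^{-2tj}\le k^ie^{-2tk}\le k^i\mu$. Splitting the sums in (A.1) at $k$, and using $E|v|^2\le1$, gives

$$E\|\nabla w\|_2^2\le2k\mu,\qquad E\|\nabla^2w\|_2^2\le2k^2\mu. \tag{A.4}$$

Define the unit vector $\omega=(\sqrt{1-|w|^2},\,w)$. It has dimension $D\le R^2$, and $\|\nabla\omega\|_2^2\le2\|\nabla w\|_2^2$. The matrix $Eww^T$ arises from $E\omega\omega^T$ by deleting the first row and column. By interlacing, the eigenvalues of $E\omega\omega^T$ other than the largest are at most $1/R$, and their sum is at least $\mu-1/R$. Hence

$$H(E\omega\omega^T)\ge\tfrac12\mu\log R. \tag{A.5}$$

*Step 2: entropy in a small window.* Put

$$N=\lceil16k^2\rceil,\qquad\tau=1/N,\qquad m=\big\lceil(16K_1^2/\mu)^{p/(2-p)}\big\rceil.$$

Fix $y\in\mathbb R^d$. In this step all functions are evaluated at $y+\sqrt\tau\xi$, and $E_\xi$ averages over $\xi\sim\gamma$. The Hermite expansion in $\xi$ gives the orthogonal decomposition

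$$w=E_\xi w+\sqrt\tau\,\Theta\xi+w_*,\qquad\Theta=E_\xi\nabla w,\qquad E_\xi|w_*|^2\le\tfrac12\tau^2E_\xi\|\nabla^2w\|_2^2 .$$

Since $\|\Theta\|_p\le K_1$, the squared singular values of $\Theta$ after the $m$th sum to at most $K_1^2m^{1-2/p}\le\mu/16$. This is where $p<2$ is used.

Let $F\subset\mathbb R^D$ be spanned by the first coordinate vector, by $E_\xi w$, and by the first $m$ left singular vectors of $\Theta$ (all of them, if there are fewer). Then $\dim F\le m+2$, and $F$ contains the unit vector $e$ in the direction of $E_\xi\omega$. Let $\alpha$ and $\beta$ be the mean squared distances of $\omega$ from the line through $e$ and from $F$. The Poincaré inequality and the decomposition above give

$$\alpha\le E_\xi|\omega-E_\xi\omega|^2\le2\tau E_\xi\|\nabla w\|_2^2,\qquad \beta\le\frac{\tau\mu}{16}+\frac{\tau^2}2E_\xi\|\nabla^2w\|_2^2 .$$

Let $\Pi_F$ be the projection on $F$, put $\nu=\tau\mu/4$, and apply (A.2) with

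$$\Gamma=(1-2\nu)ee^T+\nu\,\Pi_F/\dim F+\nu I/D.$$

The eigenvalues of $\Gamma$ are at least $1-2\nu$ on $e$, at least $\nu/(m+2)$ on the rest of $F$, and equal to $\nu/D$ on $F^\perp$. Since $-\log(1-2\nu)\le4\nu$,

$$H(E_\xi\omega\omega^T)\le\tau\mu+\alpha\log\frac{m+2}{\nu}+2\beta\log R. \tag{A.6}$$

*Step 3: comparison.* Write $X=\sqrt\tau(\xi_1+\cdots+\xi_N)$ with independent $\xi_i\sim\gamma$. Bound each term of (A.3) by (A.6), with $y=X-\sqrt\tau\xi_i$. By (A.4),

$$NE\alpha\le4k\mu,\qquad NE\beta\le\mu/16+\tau k^2\mu\le\mu/8.$$

Together with (A.5), this yields

$$\tfrac12\mu\log R\le\mu+4k\mu\log\frac{4(m+2)}{\tau\mu}+\tfrac14\mu\log R .$$

The last term is absorbed on the left. Inserting the values of $k$, $m$, and $\tau$ gives $\log R\le C't^{-1}\log^2\{K_1/(t\mu)\}$, with $C'$ depending only on $p$. So, whether or not $\mu\ge2/R$,

$$\mu\le\frac2R+\frac{K_1}{t}\exp\Big(-\sqrt{t\log R/C'}\Big).$$

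Finally, sum over $R=r,r^2,r^4,\dots$. When $t\log r\ge4C'$, both series are at most twice their first terms. Thus

$$\sum_{j>r}\lambda_j\le\frac{16}r+\frac{8K_1}{t}\exp\Big(-\sqrt{t\log r/C'}\Big),$$

which is at most $\delta$ if $C_p$ is large enough. ∎

### A.2 THE UPPER BOUND IN THEOREM 2

Let $p\le2$. Let $G$ be a basic region, and let $s$ be the signed distance to its boundary, positive inside. By Condition 2, $s$ is $C^2$ where $|s|<\rho$. There its Hessian has the eigenvalue 0 and the eigenvalues $-\kappa_i/(1-s\kappa_i)$, where the $\kappa_i$ are the principal curvatures at the nearest boundary point (Gilbarg and Trudinger 1983, sec. 14.6). Also $|\kappa_i|\le1/\rho$.

Choose a smooth odd function $\chi$ with $0\le\chi'\le1$, equal to the identity on $[0,\rho/4]$ and constant beyond $\rho/2$. Put $u=\chi(s)$. Then $G=\{u>0\}$, $|u|\le\rho$, $|\nabla u|\le1$, and $\|\nabla^2u\|_p\le K_1$ for a constant $K_1\ge1$.

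We first show that smoothing moves $u$ by order $t$, and not by order $\sqrt t$. Let $\mathcal Lu=\operatorname{tr}\nabla^2u-x^T\nabla u$ and $\lambda=\pm1/(2K_1)$. The map $x\mapsto x+\lambda\nabla u$ is a diffeomorphism, so a change of variables gives

$$1=E\big[\det(I+\lambda\nabla^2u)\exp\{-\lambda X^T\nabla u-\lambda^2|\nabla u|^2/2\}\big].$$

We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\|\nabla^2u\|_2\le K_1$. Therefore $Ee^{\lambda\mathcal Lu}\le e^{3/8}<2$. Since $T_tu-u=\int_0^tT_y\mathcal Lu\,dy$, Jensen's inequality gives $E\exp\{\lambda(T_tu-u)/t\}\le2$. Consequently

$$P(|T_tu-u|>\delta)\le\delta\qquad\text{for}\qquad t=\frac{\delta}{2K_1\log(4/\delta)}. \tag{A.7}$$

For small $\delta$, Condition 3 gives $P(|u|\le2\delta)\le2A\delta$. By (A.7) and Chebyshev's inequality, for every function $h$,

$$E(h-T_tu)^2\le\delta^3\quad\Longrightarrow\quad\gamma(G\triangle\{h>0\})\le(2A+2)\delta. \tag{A.8}$$

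Now let $p<2$. Apply Theorem 1 to $v=\nabla u$, with this $t$ and with $\delta^3$ in place of $\delta$. The span $V$ of the first $r$ eigenvectors, where $\log r\le C\delta^{-1}\log^3(1/\delta)$, satisfies $E|\Pi_{V^\perp}\nabla T_tu|^2\le\delta^3$. Take $h=E(T_tu\mid\Pi_VX)$. As in Constantine et al. (2014), the Poincaré inequality in $V^\perp$ gives $E(h-T_tu)^2\le\delta^3$. By (A.8), $G$ is within $(2A+2)\delta$ of the cylinder $\{h>0\}$.

For a member of $\mathcal G_p$, apply its set operations to the cylinders of its basic regions. The order and the error are multiplied by at most $J$. Taking $\delta=\varepsilon/\{J(2A+2)\}$ completes the proof. ∎

**Remark 3.** *Let the design have density $e^{-W}$ with $\nabla^2W\ge I$, and use this law in Condition 3 and in the distance. For $p<2$, the reduction then holds with $\log r\le C\varepsilon^{-3}\log^2(1/\varepsilon)$. Indeed, the design is the image of $\gamma$ under a 1-Lipschitz map $\Psi$ (Caffarelli 2000). Theorem 1 applies to $v=(\nabla u)\circ\Psi$, and $E|v-T_tv|^2\le tK_1^2$ by (A.1). Taking both $t$ and the tolerance equal to $\delta^3$ gives $E|\Pi_{V^\perp}\nabla u(X)|^2\le C\delta^3$. The conditional laws given $\Pi_VX$ satisfy the same Hessian bound, and hence the Poincaré inequality with constant 1. So $u$ and $E(u\mid\Pi_VX)$ differ in sign with probability at most $C\delta$.*

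### A.3 THE UPPER BOUNDS IN THEOREM 3

Let $M(\delta)$ be the least number of sets needed to approximate every member of $\mathcal G_p$ within $\delta$.

**Lemma 1.** *The following hold for small $\delta$.*

*(a) For every $p$, $\log M(\delta)\le d^{C/\delta^2}$.*

*(b) For $p=2$, $\log M(\delta)\le d^{C\delta^{-1}\log^2(1/\delta)}$.*

*(c) If $r=r_p(\delta)<\infty$, then $\log M(C\delta)\le Crd\log(1/\delta)+C_{r,\delta}$, with $C_{r,\delta}$ free of $d$.*

*Proof.* (a) This is the low-degree approximation of Klivans et al. (2008). Let $s$ be the signed distance to $\partial G$, and let $h$ be $1/2+s/(2\delta)$ clipped to $[0,1]$. Condition 3 gives $E(1_G-h)^2\le JA\delta$ and $E|\nabla h|^2\le JA/\delta$. By (A.1), the projection $Q$ of $1_G$ on polynomials of degree at most $k=\lceil\delta^{-2}\rceil$ has $E(1_G-Q)^2\le C\delta$.

These polynomials form a space of dimension at most $(d+1)^k$. Take a $\sqrt\delta$-net of its unit ball. For any $Q'$, the set $\{Q'>1/2\}$ is within $4E(1_G-Q')^2$ of $G$. Rescaling $\delta$ gives (a).

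(b) For a basic region, take $t$ from (A.7). Truncating $T_tu$ at degree $k$ causes an $L^2$ error of at most $\rho e^{-tk}$. This is below $\delta^{3/2}/2$ for some $k\le C\delta^{-1}\log^2(1/\delta)$. Take a $\delta^{3/2}/2$-net of the ball of radius $\rho$ in the polynomials of that degree, and apply (A.8). Then form all combinations of $J$ of the resulting sets, and rescale $\delta$.

(c) We may suppose $d\ge r$, since otherwise (a) applies. For each $G$ there is a $d\times r$ matrix $W$ with orthonormal columns such that $E\{1_G-E(1_G\mid W^TX)\}^2\le\delta$. Condition the polynomial of part (a) on $W^TX$. This gives a polynomial $Q$ in $r$ variables, of degree at most $k=\lceil\delta^{-2}\rceil$ and norm at most 1, with $E\{1_G-Q(W^TX)\}^2\le C\delta$. A $\sqrt\delta$-net for $Q$ has size free of $d$.

Let $\tilde W$ be another such matrix. The covariance of the degree $j$ parts of $Q(W^TX)$ and $Q(\tilde W^TX)$ is the quadratic form of $(W^T\tilde W)^{\otimes j}$ in the normalized Hermite coefficients. This matrix differs from the identity by at most $j\|W-\tilde W\|_\infty$ in operator norm. Hence

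$$E\{Q(W^TX)-Q(\tilde W^TX)\}^2\le2k\|W-\tilde W\|_\infty.$$

A $\delta^3$-net for $W$ therefore suffices, and it needs at most $(3/\delta^3)^{rd}$ points. Threshold at $1/2$ as in (a). ∎

**Lemma 2.** *There are $c_1,c_2>0$ such that the following holds for small $\varepsilon$. Let $f$ and $\tilde f$ satisfy (2.2), with $\gamma(G\triangle\tilde G)\ge\varepsilon$. If $C_i$ and $C_j$ are within $c_1\varepsilon$ of $G$ and $\tilde G$, respectively, then $\int(f-\tilde f)\psi_{ij}\,d\gamma\ge c_2\varepsilon$.*

*Proof.* Take $t$ as in Section 2.1. Let $X,X^*$ be jointly normal, each with law $\gamma$, with cross-covariance $e^{-t}I$. Write $\Delta h=h(X)-h(X^*)$. Put $D=1_G-1_{\tilde G}$ and $D_0=1_{C_i}-1_{C_j}$. Then

$$2\int(f-\tilde f)\psi_{ij}\,d\gamma=E\{(\Delta f-\Delta\tilde f)\Delta D_0\}. \tag{A.9}$$

Let $h$ be $L$-Lipschitz. Given $X+X^*$, the increment $\Delta h$ is an odd $L$-Lipschitz function of $X-X^*$, whose covariance is at most $2tI$. Hence $P(|\Delta h|>y)\le2\exp\{-y^2/(4L^2t)\}$. Let $\Omega$ be the event that $|\Delta h|\le a/16$ for each of $g_0,g_1,Ls,\tilde g_0,\tilde g_1,L\tilde s$, where $s,\tilde s$ are the signed distances. Then $P(\Omega^c)\le12\varepsilon^3$.

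On $\Omega$, the increment $\Delta f$ is within $a/16$ of $(g_1-g_0)(X)\Delta1_G$. If $\Delta1_G\ne0$, then $|s(X)|\le|\Delta s|\le a/(16L)$, and so $7a/8\le(g_1-g_0)(X)\le B+a/8$. The same holds for $\tilde f$. Checking the possible values of $\Delta1_G$ and $\Delta1_{\tilde G}$, we find that on $\Omega$

$$|\Delta f-\Delta\tilde f|\le4B,\qquad(\Delta f-\Delta\tilde f)\Delta D\ge\tfrac a2\,1\{\Delta D\ne0\}.$$

Put $q=P(\Delta D\ne0)$. We have $P(\Delta D_0\ne\Delta D)\le4c_1\varepsilon$. Using the Cauchy–Schwarz inequality on $\Omega^c$, we see that (A.9) is at least

$$\tfrac a2(q-4c_1\varepsilon-12\varepsilon^3)-32Bc_1\varepsilon-8B(12\varepsilon^3)^{1/2}. \tag{A.10}$$

One of $G\setminus\tilde G$ and $\tilde G\setminus G$ has measure $m\in[\varepsilon/2,3/4]$. By hypercontractivity, it contains both $X$ and $X^*$ with probability at most $m^{1+\tanh(t/2)}$. Thus $q\ge m-m^{1+\tanh(t/2)}$. This bound is concave in $m$. Since $t\log(1/\varepsilon)$ is a constant, it is at least $c\varepsilon$ at both ends of the interval. So $q\ge c\varepsilon$, and a small choice of $c_1$ in (A.10) proves the lemma. ∎

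Each $Y\psi_{ij}(X)$ has variance at most $4(B^2+\sigma^2)$. With blocks of size $C\varepsilon^{-2}$, a block average is within $c_2\varepsilon/3$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all $M^2$ medians are this accurate with probability at least $1-\varepsilon$. On that event the true $f$ is eligible in step 4, and Lemma 2 forces $\gamma(\hat G\triangle G)<\varepsilon$. Therefore

$$n_p(2\varepsilon,d)\le C\varepsilon^{-2}\{\log M(c_1\varepsilon)+\log(1/\varepsilon)\}. \tag{A.11}$$

Lemma 1 and Section A.2 now give the three upper bounds. For $p<2$, the term $C_{r,\delta}$ is absorbed once $d$ is large. ∎

### A.4 THE LOWER BOUNDS

Write $[y]$ for $y$ clipped to $[-3,3]$, and $\langle\cdot,\cdot\rangle$ for the inner product under the normal law on $\mathbb R^{d-1}$.

**Lemma 3.** *Let $U$ and $P$ be functions of $x'$ that depend on a random parameter $\theta$. Let $\eta\le1/3$, and suppose that $\eta U$ satisfies (3.1) for every $\theta$. Suppose also that*

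*(i) $EP^2\le1$ and $E([U]P)\ge1/20$, the expectations being over $\theta$ and $X'$;*

*(ii) $E\exp(\lambda\langle h,P\rangle)\le\exp\{\lambda^2/(2D)\}$ for all real $\lambda$ and every fixed $h$ with $|h|\le3$.*

*If $n\le cD$, then every estimator has maximum risk at least $c\eta$.*

*Proof.* Take $G=\{x_d<\eta U(x')\}$, $f=a1_G$, and $N(0,\sigma^2)$ errors. Let $\hat G$ have average risk $\mathcal R$. Let $\hat\pi(x')$ be the normal measure of the section of $\hat G$ at $x'$, and put $\hat h=[\Phi^{-1}(\hat\pi)/\eta]$, where $\Phi$ is the normal distribution function. The map $y\mapsto[\Phi^{-1}(y)/\eta]$ is $(5/\eta)$-Lipschitz, so $E(\hat h-[U])^2\le30\mathcal R/\eta$.

Compare the joint law of $\theta$ and the data with the product of the prior and the law of the data under $f=0$. The Kullback–Leibler divergence is at most $\mathcal I=na^2/(2\sigma^2)$. The variational formula for this divergence and (ii) give $\lambda E\langle\hat h,P\rangle\le\mathcal I+\lambda^2/(2D)$ for all $\lambda$, as in Xu and Raginsky (2017). Hence $E\langle\hat h,P\rangle\le(2\mathcal I/D)^{1/2}$. By (i),

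$$1/20\le(30\mathcal R/\eta)^{1/2}+(2\mathcal I/D)^{1/2},$$

which proves the lemma. ∎

*Case 1: $p<2$.* Use (3.2), with the $w_i$ independent and uniform on the sphere. Take $\eta$ small enough that $y\ge1$. Put $P=\sum_i\operatorname{sign}(z_i)1\{|z_i|>y\}$. Given all the $|z_i|$, their signs are independent and symmetric. Therefore $EP^2=1$ and

$$E([U]P)=E\,\frac{\sum_{|z_i|>y}\sinh(2y|z_i|)}{\sum_i\cosh(2yz_i)}.$$

As $d\to\infty$, the $z_i$ converge jointly in law to independent standard normals. The ratio is bounded and almost everywhere continuous, so we may compute in the limit. There some $|z_i|$ exceeds $y$ with probability at least $0.6$, and

$$E\sum_{|z_i|\le y}\cosh(2yz_i)\le Ne^{2y^2}\Phi(-y)=e^{2y^2}/2.$$

So, with probability at least $0.35$, there is an exceedance and this sum is at most $2e^{2y^2}$. On that event the ratio is at least $(\tanh2)/5>0.19$. This proves (i) for large $d$.

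For (ii), $\langle h,P\rangle$ is a sum of $N$ independent odd functions of the $w_i$. Along a great circle arc of length $\alpha$, the process $w^TX'$ crosses the level $y$ on average $\alpha e^{-y^2/2}/\pi$ times, and likewise for $-y$. Each summand is therefore Lipschitz with constant $Ce^{-y^2/2}\le Cy/N$. Concentration on the sphere gives (ii) with $D=cNd/y^2\ge cNd/\log N$.

Take $\eta$ to be a large constant multiple of $\varepsilon$. Lemma 3 then gives $n_p(\varepsilon,d)\ge d\exp(c/\varepsilon)$.

*Case 2: $p\ge2$.* Use (3.3) with independent uniform signs, and put $P=b^{-1/2}\sum_jP_j$. This is a normalized sum of $bm^k$ orthonormal monomials with random signs. Hence $EP^2=1$, and Bessel's inequality gives (ii) with $D=bm^k/9$.

For large $d$ we have $EP_1^4\le3(1+2/m)^k\le4$, so $E|P_1|\ge1/2$ by Hölder's inequality. Also $E\|\nabla^jP_1\|_2^2\le k^j$, so $E|\Xi|^2\le2$. By the Cauchy–Schwarz inequality,

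$$E(P_1U_1)\ge\frac{(E|P_1|)^2}{E(1+|\Xi|^2)^{1/2}}\ge\frac1{4\sqrt3}.$$

Put $V_j=U-U_j/\sqrt b$. It is independent of $(P_j,U_j)$, and $|V_j|\le2$ with probability at least $3/4$. The product $P_j([U]-[V_j])$ is nonnegative, and it equals $P_jU_j/\sqrt b$ when $|V_j|\le2$. Since $EP_j=0$,

$$E([U]P)=b^{-1/2}\sum_jE\{P_j([U]-[V_j])\}\ge\tfrac34E(P_1U_1)>\tfrac1{20}.$$

Thus Lemma 3 applies. For fixed $\eta$ and large $d$ we have $cD\ge d^{k/2}$. Take $\eta$ to be a large constant multiple of $\varepsilon$, and $k$ as in Section 3.2. This gives the lower bounds $d^{c/\varepsilon}$ for $p=2$ and $d^{c/\varepsilon^2}$ for $p>2$, and completes the proof of Theorem 3.

It remains to finish Theorem 2. If $r=r_p(\varepsilon)$ is finite, then Lemma 1(c) and (A.11) give

$$\limsup_{d\to\infty}\ n_p(C\varepsilon,d)/d\le Cr\varepsilon^{-2}\log(1/\varepsilon).$$

For $p<2$, Case 1 now forces $r\ge\exp(c/\varepsilon)$ when $\varepsilon$ is small. For $p\ge2$ and small $\varepsilon$, Case 2 makes the left side infinite, so $r_p(\varepsilon)=\infty$. ∎
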